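# Class-wise Monotone Learning: the Exact Price of Never Hurting a Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if its expected error never increases with the sample size, whatever the distribution. Every classification rule can be made monotone at vanishing cost, but this guarantee covers only the average error, and individual classes may still get worse. We determine what it costs to make the error of every class monotone. We give a black-box transformation that does so while at most doubling the risk, up to a vanishing term. We prove that the factor two is optimal: at every noise level and for every number of classes, the best possible guarantee is exactly the Cover–Hart bound for the nearest-neighbour rule. Tolerating increases that vanish with the sample size does not restore Bayes consistency. The optimal factor is then $4/3$ for two classes and at least $2-2/k$ for $k$ classes. Our construction also yields fast realizable rates and a single rule that is monotone for a large family of unbounded losses.

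## 1 Introduction

More training data does not always help. Nearest-neighbour rules and empirical risk minimizers can have learning curves that go up (Devroye et al., 1996; Loog et al., 2019). Devroye et al. (1996, Problem 6.16) conjectured that every universally consistent rule has this defect. Pestov (2022) refuted the conjecture, and Bousquet et al. (2022) showed that any classification rule can be made monotone at an additive cost of $O(\sqrt{\log n/n})$. Both results concern the average zero-one loss, and Viering & Loog (2023, Section 7.5) list other losses as an open question.

A basic case arises when the costs of the classes, or their frequencies at test time, are unknown during training. The learner must then be monotone for all class-weighted losses at once. Equivalently, it must be monotone on each class.

**Can more data be guaranteed to hurt no class?** Suppose that class 1 has probability $2/3$, class 2 has probability $1/3$, and a small sample reveals no useful feature. The best prediction is then class 1. Suppose that a larger sample reveals two equally likely regions, in which class 1 has conditional probability $1$ and $1/3$. Predicting optimally in each region halves the average error, but raises the error on class 1 from $0$ to $1/4$.

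Now consider predicting the label of a random example from the same region. This rule is less accurate. However, when the regions are discovered, its error falls from $1/3$ to $1/6$ on class 1 and from $2/3$ to $1/3$ on class 2.

We show that this trade-off is the general one: *all classes can be protected at once, and the price is exactly the gap between the Bayes rule and the nearest-neighbour rule.* To our knowledge, neither half of this statement was known. Related work is discussed in Appendix A. We prove the following results.

- Every learner can be made class-wise monotone with at most twice its risk, plus an explicit vanishing term (Theorems 1 and 3). One class-wise monotone rule attains the nearest-neighbour limit on every distribution (Theorem 2).
- The resulting Cover–Hart guarantee is optimal at every noise level (Theorem 4 and Corollary 1). In particular, the conjecture of Devroye et al. is true class-wise.
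- The obstruction persists under much weaker forms of monotonicity (Theorems 5–7).
- We derive consequences for PAC learning, for unbounded losses, and for guarantees finer than class-wise ones (Section 4).

**Notations:** The label set is $[k]$ with $k\ge2$, and $\Delta$ is the simplex over it, with vertices $\delta_y$. For $Z=(X,Y)\sim P$, let $\pi_y=P(Y=y)$ and $\eta_y(x)=P(Y=y\mid X=x)$. The Bayes risk is $R^*(P)=\mathbb E[1-\max_y\eta_y(X)]$. A learner $M$ is a sequence of measurable maps $(\mathcal X\times[k])^n\times\mathcal X\to\Delta$, $n\ge1$. Its randomized prediction on an independent test example, after $n$ i.i.d. training examples, is $\hat Y_n$. We write
$$e_y(n)=\Pr(Y=y,\ \hat Y_n\ne y),\qquad f_y(n)=\Pr(Y\ne y,\ \hat Y_n=y),\qquad R(n)=\sum_ye_y(n).$$
The error on class $y$ is $e_y(n)/\pi_y$. When needed, we display the learner and the distribution, as in $R^M(n;P)$.

## 2 Class-wise Monotone Learners

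**Definition 1** (class-wise monotonicity). A learner is *class-wise monotone* if $e_y(n+1;P)\le e_y(n;P)$ for all $P$, all $y$ and all $n\ge1$.

**Definition 2** (approximation factor). The *factor* $c(M)$ is the least $c$ such that $\limsup_nR^M(n;P)\le c\,R^*(P)$ for every $P$. It is $\infty$ if there is no such $c$.

Universal consistency means $c(M)=1$. Any finite factor implies consistency on noiseless distributions.

### 2.1 Upper bounds

**Anchor rules.** An anchor rule maintains a finite partition of $\mathcal X$ and one training example per cell, called its anchor. It predicts the label of the anchor of the test point's cell.

The rule is specified by measurable sets $B_1,B_2,\dots\subseteq\mathcal X$ and batch sizes $b_1,b_2,\dots$. Initially $\Pi_0=\{\mathcal X\}$, and the first example is the anchor. Step $t$ takes a fresh batch of $b_t$ examples and treats each cell $C\in\Pi_{t-1}$ as follows.

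- If the batch meets both $C\cap B_t$ and $C\setminus B_t$, these two pieces replace $C$. Each piece is anchored at the first batch example that falls in it.
- Otherwise, $C$ and its anchor are kept.

The result is $\Pi_t$. Given $n$ examples, the rule performs all the steps for which it has enough data. The sets $B_t$ may be random, provided that they are independent of the first example and of the batches.

**Lemma 1.** Let $Z$ be the test example, and let $Z'=(X',Y')$ be the anchor of its cell after step $t$.

1. Given the sets and $\Pi_0,\dots,\Pi_t$, the pair $(Z,Z')$ has the following law: choose $C\in\Pi_t$ with probability $P(C)$, then draw twice independently from $P(\cdot\mid C)$.
2. For $s\le t$, the probability that $B_s$ contains exactly one of $X$ and $X'$ is at most $2^s/b_s$.

For an event $E$, define the Gini impurity
$$\Gamma(E;\Pi)=\sum_{C\in\Pi}P(C)\,P(E\mid C)\,\bigl(1-P(E\mid C)\bigr).$$
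By Lemma 1, after step $t$ we have
$$e_y=\mathbb E\,\Gamma(\{Y=y\};\Pi_t).\tag{1}$$
Since $u(1-u)$ is concave, refining a partition cannot increase $\Gamma$. Hence *every anchor rule is class-wise monotone*. The argument involves no estimate of any class error, so it also covers classes that are too rare to appear in the sample.

**Black-box bound.** We now let an arbitrary learner choose the sets $B_t$.

**Theorem 1.** Let $\kappa=\lceil\log_2k\rceil$, and let $m_1,m_2,\dots$ be positive integers with $m_{j+1}\ge2m_j$. For every learner $A$ there is a class-wise monotone learner $M$, using $A$ as a black box, with the following property. For every $P$, every $j$ and every $n\ge2(\kappa+1)m_j$,
$$e^M_y(n)\le e^A_y(m_j)+f^A_y(m_j)+\xi_y\qquad(y\in[k]),$$
where $\xi_y\ge0$ and $\sum_y\xi_y\le2^{\kappa j+1}/m_j$. In particular,
$$R^M(n)\le2R^A(m_j)+2^{\kappa j+1}/m_j.$$

The proof, in Appendix B.2, splits along the binary digits of the predictions of $A$. Taking $m_j=4^{\kappa j}$ gives $R^M(n)\le2R^A(m)+2/\sqrt m$ for some $m=\Omega(n/(k^2\log k))$. The first inequality shows that each class pays only for the false negatives and false positives that $A$ makes on that class.

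**Universal bound.** Splitting along a fixed generating family gives the limiting errors of the nearest-neighbour rule.

**Theorem 2.** Suppose that the $\sigma$-field of $\mathcal X$ is countably generated. There is an anchor rule such that, for every $P$ and $y$,
$$e_y(n)\ \downarrow\ \mathbb E\bigl[\eta_y(X)(1-\eta_y(X))\bigr].$$

**Two-class bound.** With two classes, (1) gives $e_1=e_2$. We can then discard old splits after a statistical test, which improves the additive term when the risk is small.

**Theorem 3.** Let $k=2$. For every learner $A$ there is a class-wise monotone learner $M$ with the following property. For every $n\ge10$ there is $m\in[n/10,n]$ such that, for all $P$,
$$e^M_1(n)=e^M_2(n)\le\left(\sqrt{R^A(m)}+10\sqrt{\frac{\ln(16m)}m}\right)^2.$$

The proof, in Appendix B.4, combines anchors with the test-and-regularize scheme of Bousquet et al. (2022).

### 2.2 Lower bound

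Copying a label may look like one of many ways to obtain class-wise monotonicity. The next theorem shows that it is forced at $n=1$, and that its risk cannot be improved later if the features are uninformative.

**Theorem 4.** Let $M$ be class-wise monotone, and suppose that $R(n)\to0$ whenever $Y$ is almost surely constant. Then:

1. given one example, $M$ predicts its label at every point;
2. whenever $Y$ is independent of $X$, we have $R(n)=1-\sum_y\pi_y^2$ for all $n$.

For $k=2$, the same conclusions hold if $M$ is only required to be monotone for two losses $w_y\mathbf 1\{\hat y\ne y\}$ and $w'_y\mathbf 1\{\hat y\ne y\}$ with linearly independent nonnegative weight vectors.

When $Y$ is independent of $X$, the class accuracies sum to one, so none can rise unless another falls. The full proof is in Appendix B.5. Together with Theorem 2, it gives the exact price.

**Corollary 1.** Let $\mathcal X$ be as in Theorem 2, and let $0\le r\le1-1/k$. Over class-wise monotone learners that are consistent on noiseless distributions,
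$$\min_M\ \sup_{P:\,R^*(P)=r}\ \lim_{n\to\infty}R^M(n;P)=2r-\frac k{k-1}r^2.$$
A single learner attains the minimum for all $r$. The smallest factor of a class-wise monotone learner is $2$.

The right-hand side is the bound of Cover & Hart (1967). For the average error alone, the corresponding value is $r$ (Pestov, 2022; Bousquet et al., 2022).

## 3 Weaker Forms of Monotonicity

Theorem 4 uses exact monotonicity from the first example onwards. We now show that consistency remains impossible without it. Throughout this section $\mathcal X=[0,1]$. The proofs are in Appendix C.

**Eventual monotonicity.** One could ask for monotonicity only beyond a sample size that depends on the distribution. Every consistent learner fails even this requirement.

**Theorem 5.** Let $c(M)=1$, and let $a_n>0$ tend to zero. There is a distribution for which $e_1(n)$ converges to a limit $e_1(\infty)$, and
$$e_1(n)\le e_1(\infty)-a_n\qquad\text{for infinitely many }n.$$

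**Vanishing increases.** Alternatively, one could tolerate increases that become uniformly small.

**Definition 3** (asymptotic monotonicity). A learner is *asymptotically class-wise monotone* if
$$D(n):=\sup_P\ \max_y\ \sup_{n'\ge n}\ \bigl(e_y(n';P)-e_y(n;P)\bigr)\longrightarrow0.$$

This includes all learners that are class-wise monotone after a fixed burn-in.

**Theorem 6.** Every asymptotically class-wise monotone learner satisfies
$$c(M)\ge\max\{4/3,\ 2-2/k\}.$$
For $k=2$, there is such a learner with $c(M)=4/3$.

Thus the relaxation helps for two classes, but no factor below $2$ holds for all $k$.

**Local limits.** Say that $M$ has *local limit* $q:\Delta\to\Delta$ if $q$ commutes with permutations of the labels and
$$e_y(n)\to\mathbb E\bigl[\eta_y(X)\bigl(1-q_y(\eta(X))\bigr)\bigr]$$
whenever $X$ is uniform and $\eta$ is a step function. Votes among a fixed number of nearest neighbours, with random tie-breaking, have this form. Among such learners, three classes already force the factor two, and the optimal limit is unique.

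**Theorem 7.** Let $k\ge3$. If $M$ is asymptotically class-wise monotone, has local limit $q$, and satisfies $c(M)\le2$, then $q(\eta)=\eta$ for all $\eta$, and $c(M)=2$.

## 4 Other applications

### 4.1 PAC learning

Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, satisfying the usual measurability conditions, and let $L^*$ be the infimum of its risks. Empirical risk minimization has $R(m)\le L^*+O(\sqrt{d/m})$ (Devroye et al., 1996, Chapter 12). On realizable distributions, the one-inclusion rule has $R(m)\le d/(m+1)$ (Haussler et al., 1994). We apply Theorem 1 with $m_j=4^j$ to the first learner, and Theorem 3 to the second.

**Corollary 2.** The class $\mathcal H$ has a class-wise monotone learner with $R(n)\le2L^*+O(\sqrt{d/n})$. It also has one with $R(n)=O((d+\log n)/n)$ on realizable distributions.

If $\mathcal H$ contains both constant functions, Theorem 4 shows that the coefficient of $L^*$ cannot be lowered.

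The realizable rate has the optimal order whenever $d\ge\log n$. Even for the average error, the transformation of Bousquet et al. (2022) guarantees only $O(d/n+\sqrt{\log n/n})$ in this case. For any fixed $k$, Theorem 1 with $m_j=2^{j^2}$ turns a rate $d/n$ into $d\,n^{-1+o(1)}$.

### 4.2 Unbounded losses

The rule of Theorem 2 builds its partitions without looking at labels, so it is defined for any label space. Call a loss *Hilbertian* if $\ell(\hat y,y)=\|\phi(\hat y)-\phi(y)\|^2$ for a measurable map $\phi$ into a separable Hilbert space. Examples are the Hamming loss and the Euclidean losses $\|\hat y-y\|^p$ with $0<p\le2$ (Schoenberg, 1938). The latter include the absolute and squared losses.

**Theorem 8.** For every Hilbertian loss and every $P$ with $\mathbb E\|\phi(Y)\|^2<\infty$, the expected loss of the rule of Theorem 2 is non-increasing in $n$. Its limit is at most twice the Bayes risk for that loss.

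The same predictions serve all these losses, and the learner need not know which one is used.

### 4.3 Confusion matrices and sensitive attributes

Two natural refinements of class-wise monotonicity are impossible at any finite factor.

**Theorem 9.** Let $G$ be a nonempty proper measurable subset of $\mathcal X$. Each of the following conditions implies $c(M)=\infty$.

1. We have $k\ge3$, and $\Pr(Y=y,\hat Y_n=z)$ is non-increasing in $n$ for all $P$ and all $y\ne z$.
2. $\Pr(X\in G,\ Y=y,\ \hat Y_n\ne y)$ is non-increasing in $n$ for all $P$ and all $y$.

The first condition is monotonicity for all cost matrices. The second asks for monotone class errors within a protected group. Theorems 8 and 9 are proved in Appendices B.3 and D.

## 5 Conclusion & Future Work

A learner can guarantee that additional data hurts no class, and the optimal worst-case risk under this guarantee is the Cover–Hart bound. Universally consistent learners cannot offer the guarantee, even eventually or approximately.

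Two quantitative questions remain open. For asymptotic monotonicity with fixed $k\ge3$ and no local limit, we only place the optimal factor in $[2-2/k,\,2]$. We also do not know the best additive term, or the best dependence on $k$, in Theorem 1.

## A Appendix: Related work

**Monotone learning:** Viering et al. (2019) asked how non-monotone learning curves can provably be avoided. Mhammedi (2021) gave a wrapper for a single bounded loss that is monotone with high probability, and in expectation up to an additive term. Pestov (2022) obtained exact monotonicity for binary classification from nested, data-dependent partitions labelled by majority vote. Anchor rules share his use of nested partitions and fresh batches.

Bousquet et al. (2022) replace an incumbent hypothesis only after a test, and pay for mistaken replacements by gradually reducing the weight of a baseline. Theorem 3 uses this scheme with a different baseline and a different score. Their additive term does not depend on $k$, unlike that of Theorem 1. None of these works controls the errors of individual classes.

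**Class-dependent behaviour and nearest neighbours:** Kaplun et al. (2023) observed empirically that accuracy on individual test points can fall while average accuracy rises. The analysis of two conditionally independent labels is due to Cover & Hart (1967). The decrease of Gini impurity under splitting is standard for decision trees (Breiman et al., 1984). Our lower bounds in Section 3 hide structure at fine scales, as do the slow-rate constructions of Devroye et al. (1996, Chapter 7).

## B Appendix: Proofs of the Theorems in Section 2

### B.1 Proof of Lemma 1

Condition on the sets $B_s$. The *record* of batch $s$ lists, for each of its examples, the piece $C\cap B_s$ or $C\setminus B_s$ that contains it, where $C\in\Pi_{s-1}$. The first $s$ records determine $\Pi_s$ and the indices of its anchors.

Fix values of the first $t$ records that have positive probability. These values determine all pieces used in steps $1,\dots,t$. The event that they occur is therefore a product event, requiring each example to lie in a prescribed set. Given this event, each example has law $P$ conditioned on its prescribed set.

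The prescribed set of the anchor of $C\in\Pi_t$ is $C$ itself. This includes the first example, whose set is $\mathcal X$. The test example is independent of all training data, which proves part 1.

By part 1, the probability in part 2 equals
$$2\,\mathbb E\,\Gamma(B_s;\Pi_t)\le2\,\mathbb E\,\Gamma(B_s;\Pi_s).$$
Consider a cell of $\Pi_{s-1}$ whose pieces have masses $p$ and $p'$. If it is split, it contributes zero to $\Gamma(B_s;\Pi_s)$. Otherwise it contributes $pp'/(p+p')\le\min(p,p')$, and this happens with probability at most $e^{-b_sp}+e^{-b_sp'}$.

Since $pe^{-bp}\le1/(eb)$, the expected contribution of the cell is at most $2/(eb_s)$. There are at most $2^{s-1}$ cells, so the probability in part 2 is at most $2^{s+1}/(eb_s)\le2^s/b_s$. ∎

### B.2 Proof of Theorem 1

In stage $j$, train $A$ on $m_j$ fresh examples. Convert its randomized predictions into a function $h_j:\mathcal X\to[k]$ by using one independent uniform variable for all $x$. This leaves $e_y^A$ and $f_y^A$ unchanged.

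Encode the labels by distinct strings of $\kappa$ bits. Perform $\kappa$ anchor steps with batch size $m_j$, where the $i$-th step uses the set on which the $i$-th bit of $h_j$ is $1$. The result is an anchor rule, so it is class-wise monotone.

The first $j$ stages use $1+(\kappa+1)\sum_{i\le j}m_i\le2(\kappa+1)m_j$ examples. They are therefore complete at the stated sample sizes. The event $\{Y=y,\ Y'\ne y\}$ is contained in
$$\{Y=y,\ h_j(X)\ne y\}\ \cup\ \{h_j(X')=y,\ Y'\ne y\}\ \cup\ \{h_j(X)=y,\ h_j(X')\ne y\}.$$
By Lemma 1, both $Z$ and $Z'$ have law $P$ given $h_j$. The first two events thus have probabilities $e^A_y(m_j)$ and $f^A_y(m_j)$. Let $\xi_y$ be the probability of the third. A union bound over the bits gives
$$\sum_y\xi_y=\Pr\bigl(h_j(X)\ne h_j(X')\bigr)\le\sum_{s=\kappa(j-1)+1}^{\kappa j}\frac{2^s}{m_j}\le\frac{2^{\kappa j+1}}{m_j}.$$
Finally, $\sum_ye_y^A=\sum_yf_y^A=R^A$. ∎

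### B.3 Proof of Theorems 2 and 8

Let $\mathcal B$ be a countable algebra generating the $\sigma$-field. Let $B_1,B_2,\dots$ list each member of $\mathcal B$ infinitely often, and put $b_t=4^t$. By Lemma 1, the probability that a fixed member of $\mathcal B$ separates $X$ from $X'$ tends to zero.

Let $\phi$ be as in Theorem 8. By Lemma 1, the expected loss given $\Pi_t$ is
$$2\sum_{C\in\Pi_t}P(C)\,\mathbb E\Bigl[\bigl\|\phi(Y)-\mathbb E[\phi(Y)\mid C]\bigr\|^2\Bigm|C\Bigr].$$
This cannot increase under refinement, which proves monotonicity.

Put $\mu(x)=\mathbb E[\phi(Y)\mid X=x]$. Given $\Pi_t$, $X$ and $X'$, the vectors $\phi(Y)$ and $\phi(Y')$ are independent, with means $\mu(X)$ and $\mu(X')$. Both $Z$ and $Z'$ have law $P$, so
$$\mathbb E\|\phi(Y)-\phi(Y')\|^2=2\,\mathbb E\|\phi(Y)-\mu(X)\|^2+\mathbb E\|\mu(X)-\mu(X')\|^2.\tag{2}$$

Given $\varepsilon>0$, choose a simple function $s$ over $\mathcal B$ with $\|\mu(X)-s(X)\|_{L^2}\le\varepsilon$. Then
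$$\|\mu(X)-\mu(X')\|_{L^2}\le2\varepsilon+\|s(X)-s(X')\|_{L^2}.$$
The last norm tends to zero, because $s$ is bounded and involves finitely many members of $\mathcal B$. Hence the last term of (2) tends to zero.

Every predictor has risk at least $\mathbb E\|\phi(Y)-\mu(X)\|^2$, which proves Theorem 8. For Theorem 2, take $\phi=\mathbf 1\{\cdot=y\}$. Since $(Z,Z')$ is exchangeable, the left-hand side of (2) is then $2e_y$. ∎

### B.4 Proof of Theorem 3

**The output for a fixed hypothesis.** For $h:\mathcal X\to[2]$, let $\Gamma(h)$ be the impurity of $\{Y=1\}$ under the partition induced by $h$. It is at most the risk of $h$. Put $V(h)=\pi_1\pi_2-\Gamma(h)$ and $p=P(h(X)=1)$. Since $V(h)$ is the variance of $P(Y=1\mid h(X))$,
$$0\le V(h)\le\min(p,1-p).$$

Define the *$m$-output* of $h$ as follows, using $m+1$ fresh examples. With probability $1/m$, predict the label of the first one. Otherwise, use the one-step anchor rule with set $\{h=1\}$ and batch size $m$.

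Let $s_m(h)$ be the probability that the batch meets both cells. By (1), the $m$-output has
$$e_1=e_2=\pi_1\pi_2-a_m(h),\qquad a_m(h):=(1-1/m)\,s_m(h)\,V(h)\ge0.$$
The probability $s_m$ is non-decreasing in $m$, and $(1-s_m)V\le2/(em)\le1/m$. Therefore
$$V(h)-2/m\le a_m(h)\le V(h),\qquad a_{m/2}(h)\le(1-1/m)\,a_m(h),\tag{3}$$
where $m$ is even in the last inequality.

**The learner.** Start with a constant incumbent. For $m=2,4,8,\dots$, perform the following stage, with $r=\sqrt{\ln(16m)/m}$.

1. Train $A$ on $m$ fresh examples to obtain a challenger $h'$, made deterministic as in B.2.
2. On $m$ further examples, compute the empirical impurities $\hat\Gamma$ of $h'$ and of the incumbent $h$.
3. Replace $h$ by $h'$ if $\sqrt{\hat\Gamma(h)}\ge\sqrt{\hat\Gamma(h')}+5r$.

Given $n\ge10$, stop at the largest $m$ with $5m\le n$, and return the $m$-output of the incumbent. This uses $5m-3$ examples, and $m>n/10$. For $n<10$, predict the first label, which corresponds to $a_1=0$.

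**Accuracy of the test.** An empirical frequency $\hat\theta$ from $m$ trials with success probability $\theta$ satisfies
$$\Pr\bigl(|\sqrt{\hat\theta}-\sqrt\theta|>r\bigr)\le2e^{-mr^2}$$
(Okamoto, 1959). Apply this to the eight entries of the joint tables of $(h(X),Y)$ and $(h'(X),Y)$. With probability at least $1-1/m$, all eight square roots are accurate to within $r$. Call this the good event.

Let $F(u,v)=uv/\sqrt{u^2+v^2}$, with $F(0,0)=0$. Then $\sqrt{\Gamma(h)}$ is the Euclidean norm of the two values obtained by applying $F$ to the square roots of each row of the table. The function $F$ is $1$-Lipschitz, because
$$\|\nabla F\|^2=\frac{u^6+v^6}{(u^2+v^2)^3}\le1.$$
On the good event, therefore, $|\sqrt{\hat\Gamma}-\sqrt\Gamma|\le2r$ for both hypotheses.

**Monotonicity.** Condition on $h$ and $h'$, and let $h^+$ be the new incumbent. On the good event, a replacement implies $\sqrt{\Gamma(h)}\ge\sqrt{\Gamma(h')}+r$. It follows that
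$$V(h')\ge V(h)+r^2\ge V(h)+2/m.$$
By (3), $a_m(h^+)\ge a_m(h)$ throughout the good event. Since $a_m\ge0$,
$$\mathbb E\,a_m(h^+)\ge(1-1/m)\,a_m(h)\ge a_{m/2}(h).$$
Thus $e_1=e_2$ does not increase from one stage to the next.

**Risk.** On the good event, $\sqrt{\Gamma(h^+)}\le\sqrt{\Gamma(h')}+9r$, whether or not a replacement occurs. The complementary event has probability at most $1/m$. By (3) and Jensen's inequality,
$$e_y\le\mathbb E\,\Gamma(h^+)+\frac2m\le\Bigl(\sqrt{R^A(m)}+9r\Bigr)^2+\frac3m\le\Bigl(\sqrt{R^A(m)}+10r\Bigr)^2.\qquad∎$$

### B.5 Proof of Theorem 4 and Corollary 1

Fix a distribution $Q$ on $\mathcal X$. Let $q_n(\pi)\in\Delta$ be the law of $\hat Y_n$ under $P=Q\otimes\pi$. It is a polynomial in $\pi$, and
$$e_y(n)=\pi_y\bigl(1-q_{n,y}(\pi)\bigr).$$

If $\pi$ has full support, monotonicity makes every coordinate of $q_n(\pi)$ non-decreasing in $n$. The coordinates sum to one, so $q_n(\pi)=q_1(\pi)$. By continuity, this holds for all $\pi$.

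The same identity holds under the two-loss assumption for $k=2$. The $w$-weighted risk is affine in $q_{n,1}$, with slope $w_2\pi_2-w_1\pi_1$. The slopes for $w$ and $w'$ have opposite signs on a nonempty open interval of values of $\pi_1$. On that interval $q_{n+1}=q_n$, so the two polynomials are identical.

Consistency for constant labels gives $q_1(\delta_y)=\lim_nq_n(\delta_y)=\delta_y$. Taking $Q$ uniform on $\{x,x'\}$ shows that, after the example $(x',y)$, the learner surely predicts $y$ at $x$. This is part 1. It implies $q_n(\pi)=q_1(\pi)=\pi$, which gives part 2.

For the lower bound in Corollary 1, take $Y$ independent of $X$ with
$$\pi=\Bigl(1-r,\ \frac r{k-1},\ \dots,\ \frac r{k-1}\Bigr).$$
Then $R^*=r$, and part 2 gives $R(n)=2r-kr^2/(k-1)$.

For the upper bound, put $\rho=1-\max_y\eta_y$. The Cauchy–Schwarz inequality gives
$$1-\sum_y\eta_y^2\le2\rho-\frac k{k-1}\rho^2.$$
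Take expectations, and apply Jensen's inequality and Theorem 2. Letting $r\downarrow0$ shows that the optimal factor is $2$. ∎

## C Appendix: Proofs of the Theorems in Section 3

We use the fact that sufficiently fine structure is invisible at any fixed sample size.

**Lemma 2.** Under $P$, let $X$ be uniform on $[0,1]$. Suppose that on an interval $I$ the posterior is constant and equal to a finite convex combination $\sum_i\theta_i\eta^{(i)}$. Define $P_t$ by cutting $I$ into $t$ equal intervals, dividing each in the proportions $\theta_i$, and using the posterior $\eta^{(i)}$ on the $i$-th part. Then, for every learner, $n$ and $y$,
$$e_y(n;P_t)\to e_y(n;P)\qquad(t\to\infty).$$

*Proof.* Let $\eta^t$ be the posterior of $P_t$. For fixed labels $y_0,\dots,y_n$, the functions $\prod_i\eta^t_{y_i}(x_i)$ are bounded by one. Their integrals over any box in $[0,1]^{n+1}$ converge to the integral of $\prod_i\eta_{y_i}(x_i)$. Linear combinations of indicators of boxes are dense in $L^1$, so the integrals against any bounded measurable function converge as well. The quantity $e_y(n;P_t)$ is a finite sum of such integrals. ∎

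### C.1 Proof of Theorem 5

All distributions below have $X$ uniform and use only labels 1 and 2. Up to a null set, partition $[0,1]$ into intervals $I_j$ of length $2^{-j}$, $j\ge1$.

Let $P^0$ have $\eta_1\equiv2/3$. Obtain $P^j$ from $P^{j-1}$ by applying the construction of Lemma 2 on $I_j$, with the values $\eta_1=1$ and $\eta_1=1/3$ in equal proportions. The fineness is chosen below. Whatever the choices, $P^j$ converges in total variation to a distribution $P$.

For all these distributions, the Bayes label exceeds every other label in posterior probability by at least $1/3$. Consistency therefore forces $e_1(n)$ to converge to its value for the Bayes rule. That value is $(1-2^{-j})/6$ under $P^j$ and $1/6$ under $P$.

Having defined $P^j$ for $j\ge1$, choose $n_j>n_{j-1}$, with $n_0=0$, such that
$$a_{n_j}\le\frac{2^{-j}}{12}\qquad\text{and}\qquad e_1(n_j;P^j)<\frac16-\frac{2^{-j}}{12}.$$
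By Lemma 2, we can choose $P^{j+1}$ fine enough that the strict inequalities at $n_1,\dots,n_j$ all remain true. Passing to the limit gives $e_1(n_j;P)\le1/6-a_{n_j}$ for every $j$. ∎

### C.2 Proof of Theorem 6

**The bound $2-2/k$.** Let $X$ and $Y$ be independent and uniform, and fix $n$. Some label $y$ is predicted with probability at least $1/k$ at this sample size.

The uniform posterior is the average of
$$\tfrac1k\delta_y+\bigl(1-\tfrac1k\bigr)\delta_z,\qquad z\ne y.$$
Apply Lemma 2 to this decomposition on $[0,1]$. Under $P_t$ we have $R^*=1/k$ and $e_y(n')=(1-\rho_{n'})/k$, where $\rho_{n'}=\Pr(\hat Y_{n'}=y)$. For large $t$, the definition of $D(n)$ gives
$$\rho_{n'}\ge\frac1k-kD(n)-\frac1n\qquad\text{for all }n'\ge n.$$

At every point, predicting $y$ errs with probability $1-1/k$, and any other prediction errs with probability at least $1/k$. Hence $R(n')/R^*\ge1+(k-2)\rho_{n'}$. Letting $n\to\infty$ gives $c(M)\ge2-2/k$, which is at least $4/3$ when $k\ge3$.

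**The bound $4/3$ for $k=2$.** Suppose that $c=c(M)<4/3$. Choose $p\in(0,1/2)$ with
$$\frac{(c-1)(1-p)}{1-2p}<\frac13.$$
Let $X$ be uniform and $\eta_1\equiv p$, and put $\rho_n=\Pr(\hat Y_n=1)$. Then $R(n)=p+(1-2p)\rho_n$ and $e_2(n)=(1-p)\rho_n$. Thus $\limsup_ne_2(n)<p/3$, and we can fix $n$ with $e_2(n)+D(n)<p/3$.

Apply Lemma 2 with $\eta_1=2/3$ on a proportion $3p/2$ of the space and $\eta_1=0$ elsewhere. For large $t$, we have $e_2(n';P_t)\le p/3$ for all $n'\ge n$.

Under $P_t$ we have $\eta_1\le2\eta_2$ everywhere, so $\Pr(Y=1,\hat Y_{n'}=1)\le2e_2(n')$. Therefore
$$R(n')\ge p-e_2(n')\ge2p/3.$$
Since $R^*(P_t)=p/2$, this contradicts $c<4/3$.

**A matching learner for $k=2$.** Define the continuous function $g:[0,1]\to[0,1]$ by
$$g(u)=\begin{cases}\dfrac u{3(1-2u)},&u\le1/3,\\[2mm]1-\dfrac{1-u}{3u},&u\ge1/3.\end{cases}$$
It has three properties.

*(a) The function $u(1-g(u))$ is concave.* On $[0,1/3]$ it equals $u-u^2/(3(1-2u))$, which is concave and has slope $-1/3$ at $1/3$. On $[1/3,1]$ it equals $(1-u)/3$.

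*(b) We have $u(1-g(u))+(1-u)g(u)\le\frac43\min(u,1-u)$.* Equality holds for $u\le1/3$. On $[1/3,1/2]$, the inequality reduces to $(3u-1)^2\ge0$. For $u\ge1/2$, the first term is $(1-u)/3$ and the second is at most $1-u$.

*(c) The function $\gamma(u)=g(u)+g(1-u)-1$ vanishes at $0$ and $1$ and is positive in between.* It is symmetric about $1/2$. For $u\le1/3$, it equals $\frac u{3(1-2u)}-\frac u{3(1-u)}$. On $[1/3,2/3]$, it equals $1-\frac13\bigl(\frac u{1-u}+\frac{1-u}u\bigr)\ge\frac16$.

Let $T_d$ be the joint table of the label and the dyadic interval of length $2^{-d}$ containing $X$. Let $R_d^*$ be the Bayes risk for this table. By martingale convergence, $R_d^*\to R^*$.

For each $y$, consider the rule that predicts $y$ on an interval $C$ with probability $g(u_{y,C})$, where $u_{y,C}=P(Y=y\mid C)$. The error vectors $(e_1,e_2)$ of these two rules are $(\alpha_1^d,\beta_2^d)$ and $(\beta_1^d,\alpha_2^d)$, where
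$$\alpha_y^d=\sum_CP(C)\,u_{y,C}\bigl(1-g(u_{y,C})\bigr),\qquad\beta_y^d-\alpha_y^d=\sum_CP(C)\,u_{y,C}\,\gamma(u_{y,C}).$$
Let $\sigma_d$ be the segment joining these vectors. Each of its points is attained by mixing the two rules.

By (a), $\alpha^d$ is coordinatewise non-increasing in $d$. By (b), every point of $\sigma_d$ has coordinate sum at most $\frac43R_d^*$. By (c), every point of $\sigma_d$ is coordinatewise at least $\alpha^d$, and either $\beta_1^d>\alpha_1^d$ or $\sigma_d$ is a single point.

We define vectors $z^d\ge\alpha^d$ inductively, starting from $z^0=(\beta_1^0,\alpha_2^0)$. Given $z^{d-1}\ge\alpha^{d-1}\ge\alpha^d$, let $w$ be the point of $\sigma_d$ with first coordinate $\min(z_1^{d-1},\beta_1^d)$. The vectors $w$ and $z^{d-1}$ are comparable: either their first coordinates agree, or $w=(\beta_1^d,\alpha_2^d)\le z^{d-1}$. Let $z^d$ be the smaller of the two. Then
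$$\alpha^d\le z^d\le z^{d-1},\qquad z_1^d+z_2^d\le\tfrac43R_d^*.\tag{4}$$

The construction produces from $T_d$ a randomized rule, constant on the level-$d$ intervals, with error vector $z^d$. Moreover, $z^d$ is a continuous function of $T_d$, by induction on $d$. Indeed, the endpoints of $\sigma_d$ are continuous. The point $w$ is continuous where $\beta_1^d>\alpha_1^d$, and at the remaining tables the whole segment shrinks to a point. Finally, $z^d$ is the coordinatewise minimum of $w$ and $z^{d-1}$.

Apply the construction to the empirical table $\hat T_d$. Each true error of the resulting rule is within $\|\hat T_d-T_d\|_1$ of the corresponding coordinate of $z^d(\hat T_d)$, and
$$\mathbb E\|\hat T_d-T_d\|_1\le\sqrt{2^{d+1}/n}.$$
The map $z^d$ is uniformly continuous on the compact set of tables. Hence there are $N_1<N_2<\cdots$ such that, for every $P$ and $n\ge N_d$, each expected error is within $1/d$ of the corresponding coordinate of $z^d(T_d)$.

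At sample size $n\ge N_1$, use the level $d(n)=\max\{d:N_d\le n\}$. For smaller $n$, predict arbitrarily. By (4), $D(n)\le2/d(n)\to0$ and $\limsup_nR(n)\le\frac43R^*$. ∎

### C.3 Proof of Theorem 7

We first show that $G_y(\eta)=\eta_yq_y(\eta)$ is convex. Let $P$ have uniform $X$ and constant posterior $\eta=\sum_i\theta_i\eta^{(i)}$, and take $P_t$ from Lemma 2. For all $n$ and $t$,
$$\eta_y-\sum_i\theta_iG_y(\eta^{(i)})=\lim_{n'}e_y(n';P_t)\le e_y(n;P_t)+D(n).$$
Let $t\to\infty$ and then $n\to\infty$. The right-hand side tends to $\eta_y-G_y(\eta)$, which proves convexity.

For $0<x<1$ and $z\ne y$, put $v(x)=q_y(x\delta_y+(1-x)\delta_z)$. By symmetry, $v$ does not depend on $y$ or $z$, and $v(x)+v(1-x)\le1$. It is continuous on $(0,1)$ because $xv(x)$ is convex.

Any $\eta$ with $0<\eta_y<1$ is a convex combination of the points $\eta_y\delta_y+(1-\eta_y)\delta_z$, $z\ne y$. Convexity of $G_y$ gives
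$$q_y(\eta)\le v(\eta_y).\tag{5}$$

For the constant posterior $x\delta_y+(1-x)\delta_z$ with $x<1/2$, the Bayes risk is $x$ and the limiting risk is at least $x+(1-2x)v(x)$. Since $c(M)\le2$,
$$v(x)\le\frac x{1-2x}.\tag{6}$$

Now let $x,x'>0$ with $x+x'<1$. Give three labels the probabilities $x$, $x'$ and $1-x-x'-\varepsilon$, and divide $\varepsilon$ equally among the other labels. If $k=3$, take $\varepsilon=0$. Sum (5) over the labels, and let $\varepsilon\to0$ using (6). This gives
$$1\le v(x)+v(x')+v(1-x-x'),$$
and consequently $v(x+x')\le v(x)+v(x')$.

Thus $v(x)\le Nv(x/N)$ for every positive integer $N$. Letting $N\to\infty$ and using (6) yields $v(x)\le x$. By (5), $q(\eta)\le\eta$ in the interior of $\Delta$. Both vectors sum to one, so they are equal there.

At a boundary point, a convex function is at least its limit along a segment from the interior. Hence $G_y(\eta)\ge\eta_y^2$ on all of $\Delta$, which gives $q(\eta)\ge\eta$ and again equality.

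Finally, the limiting risk for the constant posterior $x\delta_y+(1-x)\delta_z$ is $2x(1-x)$. Letting $x\downarrow0$ gives $c(M)=2$. ∎

## D Appendix: Proof of Theorem 9

Suppose that $c(M)<\infty$, so that $M$ is consistent on noiseless distributions. Fix $a\in G$ and $b\notin G$.

**Part 1.** The learner is class-wise monotone, so by Theorem 4 it copies the label when $n=1$. The assumed monotonicity then gives
$$\Pr(\hat Y_n=z\mid Y=y)\le\pi_z\qquad(z\ne y,\ \pi_y>0,\ n\ge1).$$

For small $p>0$, give the examples $(a,1)$, $(b,2)$ and $(b,3)$ the probabilities $1-p-p^2$, $p$ and $p^2$. The probability of predicting 2 at $b$ equals $\Pr(\hat Y_n=2\mid Y=3)$, which is at most $p$. Therefore $R(n)\ge p(1-p)$, whereas $R^*=p^2$. Letting $p\downarrow0$ contradicts $c(M)<\infty$.

**Part 2.** Consider distributions on $\{a,b\}\times[k]$. If $P$ has full support, the probability of predicting each label at $a$ is non-decreasing in $n$. These probabilities sum to one, so they are constant in $n$. By continuity, they are constant for every $P$ on this set.

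Let $P$ be uniform on $\{(a,y),(b,1)\}$. This distribution is noiseless, so the probability of predicting $y$ at $a$ tends to one. It must then equal one already at $n=1$. In particular, after the single example $(b,1)$, the learner surely predicts $y$ at $a$. This cannot hold for both $y=1$ and $y=2$. ∎
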